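# A Short Proof of Spectral Convergence for Power Series Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Zwicknagl's theorem that scattered data interpolants built from power series kernels, or from other smooth kernels with controlled derivatives, converge at spectral rates together with all their derivatives. The original proof imports two polynomial reproduction theorems, one of which rests on a multivariate inequality of Madych and Nelson. We replace both by a single statement, proved by maximizing $|p(z)|(1+|z|^2)^{-n}$ and applying Bernstein's inequality for trigonometric polynomials in one variable. Function values and derivatives are treated together, and no special functions are needed. The derivative bounds have $1/h$ instead of $1/\sqrt h$ in the exponent.

**Keywords:** kernel interpolation, norming sets, weighted polynomials, Bernstein inequality, spectral convergence

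**Classification:** 41A05, 41A10, 41A17, 41A25, 41A63

## 1 Introduction

Since the work of Madych and Nelson [1], interpolation of scattered data by Gaussians and multiquadrics has been known to converge exponentially on the associated native spaces. Zwicknagl [2] extended this to derivatives and to the *power series kernels*

$$K(x,y)=\sum_{\gamma\in\mathbb N_0^d}w_\gamma\frac{x^\gamma y^\gamma}{\gamma!^2}\tag{1}$$

on $\Omega:=(-1,1)^d$. Write $|\cdot|$ for the Euclidean norm and

$$h:=\sup_{x\in\Omega}\min_{x_j\in X}|x-x_j|$$

for the *fill distance* of a finite set $X\subset\Omega$. The main result of [2], stated there as Theorems 3 and 6 with Corollaries 1 and 2, gives the rates

$$e^{a\log(bh)/h}\quad\text{or}\quad e^{-a/h}\tag{2}$$

for function values, according to the growth of the derivatives of $K$. For derivatives it gives the same expressions with denominator $\sqrt h$.

The difficulty is to bound a polynomial of degree $n$ by its values on $X$ when $n$ is as large as a multiple of $1/h$. The usual argument [3] takes a point where the polynomial is largest and moves to the nearest node. On a cube that point may lie on the boundary, where the slope can be $n^2$ times the maximum, so the argument only reaches $n\sim1/\sqrt h$. This is the source of the weaker derivative rates in [2].

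For function values, [2] and [3] reach $n\sim1/h$ by quoting the polynomial inequality of [1]. The sampling inequalities on cubes of Rieger and Zwicknagl [4] depend on it as well. Yomdin [5] obtains inequalities of this kind by another route, from Vitushkin's entropy bounds and the Brudnyi–Ganzburg inequality. The elementary proofs known to us concern one variable [6] or sets containing a Cartesian grid [7].

Our observation is that the usual argument does reach $n\sim1/h$ if the polynomial is first divided by $(1+|z|^2)^n$. The slope of the quotient is at most $2n$ times its maximum on all of $\mathbb R^d$, and the maximum is attained in a fixed ball. It then suffices to scale that ball into $\Omega$. We obtain (2) for all derivatives under the hypotheses of [2], without using any of the multivariate polynomial inequalities just mentioned.

The individual techniques are classical. Passing from a maximum to a nearby node by Bernstein's inequality is familiar from Beurling's sampling theorem [8]. Its combination with the Hahn–Banach theorem is the norming set method of Jetter, Stöckler and Ward [9]; see also [3, 10]. The step from polynomial reproduction to kernel error bounds goes back to Wu and Schaback [11], and we couple the degree to $h$ as in [1–3]. That weighted polynomials attain their norm on a fixed compact set is a principle of Mhaskar and Saff [12], and weighted Bernstein and sampling inequalities are surveyed in [13]. What we have not found in the literature is the use of a weight to dispense with the Madych–Nelson inequality. Our contribution is this proof: the better derivative rates could also be deduced from [1] and Markov's inequality.

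Sections 2 and 3 fix the notation. Section 4 contains the polynomial argument, and Section 5 derives the error bounds. Section 6 recovers the constructive Bernstein theorem of [2].

## 2 Power Series Kernels

In (1) we assume $w_\gamma>0$ and $\sum_\gamma w_\gamma/\gamma!^2<\infty$, so that $K$ is smooth on $\Omega\times\Omega$. For distinct points $x_j$ the quadratic form

$$\sum_{i,j}c_ic_jK(x_i,x_j)=\sum_\gamma\frac{w_\gamma}{\gamma!^2}\Big(\sum_jc_jx_j^\gamma\Big)^2$$

vanishes only if $\sum_jc_jp(x_j)=0$ for every polynomial $p$, that is, only if $c=0$. Thus $K$ is positive definite. Comparing coefficients shows that it is the reproducing kernel of

$$\mathcal N_K=\Big\{f(x)=\sum_\gamma a_\gamma x^\gamma\ :\ \|f\|_{\mathcal N_K}^2:=\sum_\gamma\frac{\gamma!^2}{w_\gamma}a_\gamma^2<\infty\Big\}.$$

## 3 Interpolation in the Native Space

Theorems 3 and 6 of [2] are not restricted to the form (1). We therefore let $K\in C^\infty(\Omega\times\Omega)$ be any symmetric positive definite kernel, with reproducing kernel Hilbert space $\mathcal N_K$. The symbols $D_1$ and $D_2$ denote differentiation in the first and second argument.

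We need two standard facts. First, every $f\in\mathcal N_K$ is smooth, $D_1^\alpha K(x,\cdot)$ belongs to $\mathcal N_K$, and

$$D^\alpha f(x)=\big(f,D_1^\alpha K(x,\cdot)\big)_{\mathcal N_K}\tag{3}$$

for all $x\in\Omega$ and $\alpha\in\mathbb N_0^d$ [3, Chapter 10]. For the kernels (1) this is termwise differentiation.

Second, let $X=\{x_1,\dots,x_N\}\subset\Omega$, and let $s_{f,X}$ be the interpolant to $f$ on $X$ from the span of the $K(x_j,\cdot)$. The difference $f-s_{f,X}$ vanishes on $X$, so it is orthogonal to that span. Hence

$$\|f-s_{f,X}\|_{\mathcal N_K}\le\|f\|_{\mathcal N_K},\qquad\|s_{f,X}\|_{\mathcal N_K}\le\|f\|_{\mathcal N_K}.\tag{4}$$

For a fixed multi-index $\alpha$ and integers $k>|\alpha|$ put

$$M_k:=\max_{\nu\in\{0,\alpha\}}\ \max_{|\beta|=2k-|\nu|}\ \sup_{x,y\in\Omega}\big|D_1^\nu D_2^\beta K(x,y)\big|.$$

For $\alpha=0$ this is the number $\tilde C_K^{(2k)}$ of [2, Theorem 3]. For every $\alpha$ it is at most the number $C_K^{(2k)}$ of [2, Theorem 6], in which the maximum runs over all $\nu,\beta$ with $|\nu|+|\beta|=2k$. A bound in terms of $M_k$ therefore covers both theorems.

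## 4 Local Polynomial Reproduction

Let $\pi_n$ be the space of real polynomials on $\mathbb R^d$ of total degree at most $n$, where $n\ge1$. For $p\in\pi_n$ define

$$W(z):=(1+|z|^2)^n,\qquad\|p\|_W:=\max_{z\in\mathbb R^d}\frac{|p(z)|}{W(z)}.$$

The maximum exists because $p/W$ tends to zero at infinity. We use Bernstein's inequality [14, Chapter 4]: a trigonometric polynomial $T$ of degree at most $m$ satisfies $\|T'\|_\infty\le m\|T\|_\infty$.

**Lemma 1** *Let $p\in\pi_n$.*

1. *The function $p/W$ is Lipschitz on $\mathbb R^d$ with constant $2n\|p\|_W$.*
2. *For every unit vector $v$ we have $\|\partial_vp\|_W\le3n\|p\|_W$.*
3. *The function $|p|/W$ attains its maximum at a point $\xi$ with $|\xi|<3e$.*

**Proof:** We may assume $\|p\|_W=1$. Write a line as $y+tv$ with $|v|=1$ and $y\perp v$, and substitute $t=\rho\tan\vartheta$, where $\rho:=(1+|y|^2)^{1/2}\ge1$. On this line

$$p/W=\rho^{-2n}\cos^{2n}\vartheta\;p(y+\rho v\tan\vartheta).$$

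The right-hand side is a trigonometric polynomial of degree at most $2n$. It has period $\pi$, so it is bounded by $1$ for all real $\vartheta$. Since $0<d\vartheta/dt\le1$, Bernstein's inequality gives $|\partial_v(p/W)|\le2n$. This is part 1.

Part 2 follows from the product rule applied to $p=(p/W)\,W$, because

$$|\partial_vW(z)|\le2n|z|(1+|z|^2)^{n-1}\le nW(z).$$

For part 3, suppose that a maximum point $\xi$ has $|\xi|\ge1$, and put $v:=\xi/|\xi|$. Iterating part 2 gives $|\partial_v^jp(0)|\le(3n)^j$. Taylor expansion at the origin now yields

$$|\xi|^{2n}<W(\xi)=|p(\xi)|\le\sum_{j=0}^n\frac{(3n|\xi|)^j}{j!}\le(3|\xi|)^ne^n,$$

and so $|\xi|<3e$. □

The next theorem takes the place of both reproductions quoted in [2].

**Theorem 1** *Let $\alpha\in\mathbb N_0^d$, $n\ge1$ and $36nh\le1$. For every $x\in\Omega$ there are real numbers $u_1,\dots,u_N$ such that*

1. $\sum_ju_jp(x_j)=D^\alpha p(x)$ *for all* $p\in\pi_n$,
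2. $\sum_j|u_j|\le\Lambda:=2(82d)^nh^{-|\alpha|}$,
3. $u_j=0$ *unless $j$ belongs to* $J:=\{j:\|x_j-x\|_\infty\le72nh\}$.

**Proof:** The similarity

$$\varphi(z):=(1-36nh)\,x+4nh\,z$$

satisfies $\varphi(9x)=x$. For $|z|<9$ we have $\varphi(z)\in\Omega$ and $\|\varphi(z)-x\|_\infty\le72nh$.

Given $p\in\pi_n$, put $q:=p\circ\varphi$, and let $\xi$ be the maximum point of $|q|/W$ from Lemma 1. Since $\varphi(\xi)\in\Omega$, some node $x_j=\varphi(z)$ lies within distance $h$ of $\varphi(\xi)$. Then $|z-\xi|\le1/(4n)$, so $|z|<3e+\frac14<9$ and $j\in J$. Part 1 of the lemma gives

$$|p(x_j)|\ge\frac{|q(z)|}{W(z)}\ge\frac12\|q\|_W.$$

Using part 2 and $W(9x)\le(82d)^n$, we conclude that

$$|D^\alpha p(x)|=\frac{|D^\alpha q(9x)|}{(4nh)^{|\alpha|}}\le\Big(\frac{3n}{4nh}\Big)^{|\alpha|}(82d)^n\|q\|_W\le\Lambda\max_{j\in J}|p(x_j)|.$$

Thus $(p(x_j))_{j\in J}\mapsto D^\alpha p(x)$ is a well-defined linear functional of norm at most $\Lambda$ on a subspace of $\ell_\infty(J)$. By the Hahn–Banach theorem it is represented by a vector $(u_j)_{j\in J}$ of $\ell_1$-norm at most $\Lambda$. Set $u_j:=0$ for $j\notin J$. □

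## 5 Error Bounds with and without Derivatives

We begin with algebraic orders, keeping track of the dependence on the order.

**Theorem 2** *Let $\alpha\in\mathbb N_0^d$, $k>|\alpha|$ and $72kh\le1$. With $C:=4\cdot10^6d^3$, every $f\in\mathcal N_K$ satisfies*

$$\|D^\alpha f-D^\alpha s_{f,X}\|_{L_\infty(\Omega)}\le h^{-|\alpha|}(Ch)^kM_k^{1/2}\|f\|_{\mathcal N_K}.$$

**Proof:** Fix $x\in\Omega$, take the $u_j$ from Theorem 1 with $n:=2k$, and set

$$\lambda g:=D^\alpha g(x)-\sum_ju_jg(x_j).$$

Let $g$ be smooth, let $|\alpha|<m\le n$, and let $p$ be the Taylor polynomial of $g$ at $x$ of degree $m-1$. Since $\lambda p=0$ and $D^\alpha(g-p)(x)=0$, we have $\lambda g=-\sum_ju_j(g-p)(x_j)$. Taylor's theorem and $n^m/m!\le e^n$ give

$$|\lambda g|\le\Lambda\frac{(72dnh)^m}{m!}\max_{|\beta|=m}\|D^\beta g\|_{L_\infty(\Omega)}\le\Lambda(72ed)^nh^m\max_{|\beta|=m}\|D^\beta g\|_{L_\infty(\Omega)}.\tag{5}$$

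By (3), the functional $\lambda$ is represented in $\mathcal N_K$ by

$$R:=D_1^\alpha K(x,\cdot)-\sum_ju_jK(x_j,\cdot).$$

Apply (5) to $D_1^\alpha K(x,\cdot)$ with $m=n-|\alpha|$, and to each $K(x_j,\cdot)$ with $m=n$. Since $h^{-|\alpha|}\le\Lambda$, we get

$$\|R\|_{\mathcal N_K}^2=\lambda R\le\Lambda(72ed)^n\big(h^{n-|\alpha|}+\Lambda h^n\big)M_k\le2\Lambda^2(72edh)^{2k}M_k.$$

Inserting $\Lambda$ and using $\sqrt8\cdot72e\cdot82^2<4\cdot10^6$ gives $\|R\|_{\mathcal N_K}\le h^{-|\alpha|}(Ch)^kM_k^{1/2}$. Finally, $f-s_{f,X}$ vanishes on $X$, so by (4)

$$|D^\alpha(f-s_{f,X})(x)|=|\lambda(f-s_{f,X})|\le\|R\|_{\mathcal N_K}\|f\|_{\mathcal N_K}.\qquad\square$$

For comparison, the corresponding constant in the proof of [2, Theorem 2] is $24d^{3/2}\gamma_de^{4d\gamma_d+1}$, where $\gamma_d\ge2^dd!$ comes from [1].

Choosing $k$ proportional to $1/h$ gives the main theorem.

**Theorem 3** *Let $\alpha\in\mathbb N_0^d$ and $c\in\mathbb R$. There are constants $a,b>0$ depending only on $c$ and $d$, and $\tilde h>0$ depending only on $c$, $d$ and $\alpha$, such that the following holds for all $f\in\mathcal N_K$ and all $X$ with $h\le\tilde h$.*

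*(i) If $M_k\le e^{ck}k^k$ for all $k>|\alpha|$, then*

$$\|D^\alpha f-D^\alpha s_{f,X}\|_{L_\infty(\Omega)}\le e^{a\log(bh)/h}\|f\|_{\mathcal N_K}.$$

*(ii) If $M_k\le e^{ck}k^{2k}$ for all $k>|\alpha|$, then*

$$\|D^\alpha f-D^\alpha s_{f,X}\|_{L_\infty(\Omega)}\le e^{-a/h}\|f\|_{\mathcal N_K}.$$

**Proof:** We may assume $c\ge0$. Put

$$L:=Ce^{c/2},\qquad b:=2eL,\qquad a:=\frac1{2b},\qquad k:=\Big\lfloor\frac1{eLh}\Big\rfloor.$$

Then $Lkh\le1/e$, and in particular $72kh\le1$. For all sufficiently small $h$ we also have $k\ge1/(bh)>1$, $k>|\alpha|$ and $h^{-|\alpha|}\le e^{k/2}$.

In case (ii), the factor multiplying $\|f\|_{\mathcal N_K}$ in Theorem 2 is therefore at most

$$h^{-|\alpha|}(Lkh)^k\le e^{-k/2}\le e^{-a/h}.$$

In case (i) it is at most

$$h^{-|\alpha|}(Lkh)^kk^{-k/2}\le k^{-k/2}\le e^{a\log(bh)/h}.\qquad\square$$

For $\alpha=0$ this is [2, Theorem 3]. It also implies [2, Theorem 6], because $M_k\le C_K^{(2k)}$, and because $\log(bh)<0$ and $1/h\ge1/\sqrt h$ for small $h$.

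It remains to verify the hypotheses for concrete kernels. One Cauchy estimate replaces Lemmas 1–5 of [2] and the accompanying bounds for Hermite, Laguerre and Legendre polynomials.

**Lemma 2** *Let $B,\theta>0$ and $\alpha\in\mathbb N_0^d$. The hypothesis of Theorem 3(i) holds for some $c$ if $K$ is a power series kernel with $w_\gamma\le B\theta^{|\gamma|}\gamma!$ for all $\gamma$, or if $K$ is the Gaussian $e^{-\theta|x-y|^2}$. The hypothesis of Theorem 3(ii) holds for some $c$ if $K$ is a power series kernel with $w_\gamma\le B\theta^{|\gamma|}\gamma!^2$ for all $\gamma$, and $\theta<1$.*

**Proof:** Let $S(r)$ be the maximum modulus of the holomorphic extension of $K$ over the points of $\mathbb C^{2d}$ whose coordinates all lie within distance $r$ of $[-1,1]$. Since $\nu!\beta!\le(2k)^{2k}$ for $|\nu|+|\beta|=2k$, Cauchy's estimate gives

$$M_k\le(2k/r)^{2k}S(r).$$

For a power series kernel, $S(r)\le\sum_\gamma w_\gamma(1+r)^{2|\gamma|}/\gamma!^2$.

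If $w_\gamma\le B\theta^{|\gamma|}\gamma!$, then $S(r)\le Be^{\theta d(1+r)^2}$, and the choice $r=\sqrt k$ yields $M_k\le B(4e^{4\theta d})^kk^k$. The Gaussian has $S(r)\le e^{4\theta dr^2}$ and satisfies the same bound with $B=1$.

If $w_\gamma\le B\theta^{|\gamma|}\gamma!^2$ with $\theta<1$, fix $r>0$ with $\theta(1+r)^2<1$. Then $S(r)$ is finite and $M_k\le S(r)(2/r)^{2k}k^{2k}$. □

Theorem 3 and Lemma 2 give the following statement, which contains Corollaries 1 and 2 of [2] and the Gaussian estimates given there.

**Corollary 1** *For power series kernels with $w_\gamma\le B\theta^{|\gamma|}\gamma!$, and for Gaussians, the error bound of Theorem 3(i) holds for every $\alpha$. For power series kernels with $w_\gamma\le B\theta^{|\gamma|}\gamma!^2$ and $\theta<1$, the error bound of Theorem 3(ii) holds for every $\alpha$.*

Only upper bounds on the weights were used. The corollary therefore also applies to positive definite dot product kernels for which some weights vanish.

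## 6 Multivariate Polynomial Approximation

For completeness we deduce [2, Theorem 7], using the truncation argument given there. Let $T^{(k)}g$ consist of the terms of degree less than $k$ in the power series of $g$.

**Theorem 4** *Let $K$ be a power series kernel with $w_\gamma\le\theta^{|\gamma|}\gamma!^2$ and $0<\theta<1$. There are $A>0$ and $0<q<1$ such that*

$$\|f-T^{(k)}s_{f,X}\|_{L_\infty([-1,1]^d)}\le Aq^k\|f\|_{\mathcal N_K}$$

*for all $f\in\mathcal N_K$, all $k\ge1$ and all $X$ with $h\le1/k$.*

**Proof:** Put $E:=(1-\sqrt\theta)^{-d/2}$. For $g\in\mathcal N_K$ and $k\ge0$, the Cauchy–Schwarz inequality gives

$$\|g-T^{(k)}g\|_{L_\infty([-1,1]^d)}\le\Big(\sum_{|\gamma|\ge k}\theta^{|\gamma|}\Big)^{1/2}\|g\|_{\mathcal N_K}\le E\theta^{k/4}\|g\|_{\mathcal N_K}.\tag{6}$$

In particular, $g$ is continuous on the closed cube. For every $X$ we have

$$\|f-s_{f,X}\|_{L_\infty([-1,1]^d)}\le Ee^{a/\tilde h}e^{-a/h}\|f\|_{\mathcal N_K}.$$

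For $h\le\tilde h$ this follows from Corollary 1, and for $h>\tilde h$ from (4) and (6) with $k=0$. Now add (6) for $g=s_{f,X}$, and use (4) and $h\le1/k$. The claim follows with $q:=\max\{e^{-a},\theta^{1/4}\}$. □

If $f(x)=\sum_\gamma a_\gamma x^\gamma$ converges absolutely at $(\rho,\dots,\rho)$ for some $\rho>1$, then $\sum_\gamma a_\gamma^2\rho^{2|\gamma|}<\infty$. Theorem 4 applies with $w_\gamma=\rho^{-2|\gamma|}\gamma!^2$. Hence polynomials computed from scattered values of $f$ converge to it geometrically on $[-1,1]^d$, which is [2, Corollary 3].

## 7 Future Work

We have not optimized the constants. For fixed $c$, the proof of Theorem 3 gives an exponent $a$ of order $d^{-3}$, and we do not know the best dependence on the dimension. A weight adapted to the cube might improve it.
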